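# Understanding the limits of bias-preserving ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adlam, Gupta, Mariet and Smith [1] showed that every Bregman divergence has an ensembling operation, dual averaging, that lowers the variance without changing the bias. We ask how far this extends to other losses on scalar predictions, and prove three results under a nondegeneracy assumption. (a) If a real-analytic loss has a deterministic symmetric mean that preserves the bias, even for one ensemble size $n\ge2$, then it is a Bregman divergence up to a change of variable, and the mean is the dual average. (b) Randomization goes strictly further: for a Bregman divergence multiplied by a positive weight on the prediction, it preserves the bias exactly and reduces the variance at rate $1/n$. (c) No other loss of finite rank allows this. On some interval of predictions, every bias-preserving rule retains a fixed fraction of the variance, however large the ensemble.

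## 1 Introduction

A learning algorithm run on random data, or with a random seed, returns a random prediction $X$. An ensemble combines independent copies $X_1,\dots,X_n$. Under the squared error, their empirical mean $\bar X$ satisfies

$$
\begin{aligned}
\mathbb E\bar X&=\mathbb EX &&\textit{(same bias)}\\
\operatorname{Var}\bar X&=\tfrac1n\operatorname{Var}X &&\textit{(smaller variance).}
\end{aligned}
$$

Both properties make sense for a general loss $L(z,x)$ between a label $z$ and a prediction $x$. Define the *central prediction* and the *variance* by

$$
\mathcal EX=\arg\min_z\mathbb E L(z,X),\qquad \mathcal VX=\min_z\mathbb E L(z,X).
$$

The *bias* at a label $y$ is $L(y,\mathcal EX)$. An ensemble leaves it unchanged for every label exactly when it leaves $\mathcal EX$ unchanged.

Adlam et al. [1, §5] proposed constant bias and reduced variance as the two requirements on an averaging method. The empirical mean can violate the first for the KL divergence. Their remedy was to adapt the average to the loss: for the Bregman divergence $D_F$, averaging the dual coordinates $F'(X_i)$ meets both requirements.

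One might hope that every reasonable loss has a suitable average. We show that this fails arbitrarily close to the squared error. For $L=(z-x)^2+\lambda(z-x)^4$ on $[0,1]$ with $\lambda>0$, every bias-preserving ensemble has variance at least $\mathcal VX/(1+\lambda)$, even if it is randomized and arbitrarily large. We also show that the result of [1] does extend beyond Bregman divergences, for example to Pearson's $\chi^2$ loss.

### 1.1 Related work

Pfau [2] gave the bias-variance decomposition for Bregman divergences. Dual averaging is analyzed in [1, 3] and, as the centroid combiner, by Wood et al. [4].

The closest converse is due to Heskes [5], who proved that only Bregman divergences, up to a change of variable, have a clean additive decomposition. We assume no decomposition, only the existence of a bias-preserving ensemble. Theorem 4.1 shows that good ensembles exist for losses outside his class.

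Preserving $\mathcal EX$ is unbiasedness in the sense of Lehmann [6], over a nonparametric model. Klebanov [7] studied Rao–Blackwell theorems for loss-dependent unbiasedness, and Kamatsuka and Watanabe [8] developed minimum-variance unbiased estimation under Bregman losses. Our question is which losses admit unbiased estimators of small variance at all.

Several ingredients are classical. Viewing expectations as polynomials in the distribution goes back to Halmos [9], and Lemma 3.1 is a case of Hoeffding's description of unbiased estimators of zero [10]. Weighted Bregman losses are known to elicit ratios of expectations [11]. Our randomized rule uses the leave-one-out idea from ratio estimation [12, 13].

### 1.2 Contributions

- For a loss of finite rank, a rule that preserves the minimizer of the expected loss preserves the whole expected loss curve, up to scale and shift (Theorem 3.2).
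- This leads to a dichotomy for such losses. Weighted Bregman divergences allow variance $O(\mathcal VX/n)$ (Theorem 4.1). All others have a lower bound independent of $n$ (Theorem 3.3).
- For real-analytic losses of any rank, dual averaging under a Bregman divergence is the only bias-preserving mean (Theorem 4.2).

All proofs are in Appendix A.

## 2 Background on losses and ensembling rules

Throughout, $\mathcal X=[\alpha,\beta]$ and $L$ is a $C^\infty$ function on $\mathcal X^2$. We write

$$
R_X(z)=\mathbb EL(z,X),\qquad \psi_z(x)=\partial_zL(z,x).
$$

### 2.1 General properties

**Definition 2.1.** The loss is *regular* if $L(x,x)=\psi_x(x)=0$ for all $x$ and, for every random variable $X$ over $\mathcal X$, the derivative $R_X'$ has exactly one zero, at which $R_X''>0$.

The last condition holds whenever $\partial_z^2L>0$. **All losses below are regular unless stated otherwise.** The zero of $R'_X$ is then $\mathcal EX$. The function $\psi_z(x)$ has the sign of $z-x$ and a simple zero at $x=z$. By compactness, $L(z,x)$ lies between two positive multiples of $(z-x)^2$.

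**Definition 2.2.** A *rule* on $n$ members assigns to each $x\in\mathcal X^n$ a possibly random output $A(x)\in\mathcal X$. We write $A_X=A(X_1,\dots,X_n)$, where the $X_i$ are i.i.d. copies of $X$. The rule is *bias-preserving* if $\mathcal EA_X=\mathcal EX$ for every finitely valued $X$.

Inputs $X$ are always finitely valued, so rules need no continuity or measurability. Randomly permuting the inputs does not change the law of $A_X$, so we take all rules to be symmetric.

### 2.2 Bregman divergences and rank

**Definition 2.3.** The *feature space* of $L$ is $\mathcal F=\operatorname{span}\{\psi_z:z\in\mathcal X\}$, and the *rank* of $L$ is $\dim\mathcal F$.

The rank is finite exactly when $L$ is a finite sum of products $a_j(z)b_j(x)$. This includes polynomials, Bregman divergences and their symmetrizations. The rank is at least two, and $\mathcal F$ contains the positive function $\psi_\beta-\psi_\alpha$.

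**Definition 2.4.** A *weighted Bregman divergence* is a loss

$$
L(z,x)=w(x)\,D_F[g(z)\,\|\,g(x)],\qquad D_F[s\,\|\,t]=F(s)-F(t)-F'(t)(s-t),
$$

with $w,g',F''$ smooth and positive. If one can take $w=1$, it is a *$g$-Bregman divergence*, as in [5]. Its *dual coordinate* is $\theta=F'\circ g$, and the *dual average* is $\theta^{-1}\big(\frac1n\sum_i\theta(x_i)\big)$.

**Proposition 2.5.** *A loss is a weighted Bregman divergence if and only if it has rank two. It is a $g$-Bregman divergence if and only if, in addition, $1\in\mathcal F$.*

**Example 1.** On a compact subinterval of $(0,1)$, Pearson's loss $(z-x)^2/(x(1-x))$ and the relative error $(z-x)^2/x^2$ are weighted Bregman divergences. Neither feature space contains $1$, so neither loss is a $g$-Bregman divergence.

## 3 Bias-preserving rules

### 3.1 General statement

Let $x_{-i}$ denote the tuple $x$ without its $i$th entry. For a function $f$ on $\mathcal X$ and a symmetric function $h$ on $\mathcal X^{n-1}$, set

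$$
Tf(x)=\mathbb Ef(A(x)),\qquad (f\odot h)(x)=\sum_{i=1}^nf(x_i)\,h(x_{-i}).
$$

Preserving the bias means that $\mathbb E\psi_z(A_X)$ vanishes whenever $\mathbb E\psi_z(X)$ does. Both are polynomials in the law of $X$, so the second divides the first.

**Lemma 3.1.** *If $A$ is bias-preserving, then for each $z\in(\alpha,\beta)$ there is a symmetric $h_z$ with $T\psi_z=\psi_z\odot h_z$.*

One can read $h_z$ as an eigenvalue of $T$. We show that the complex eigenvalues form a bounded algebraic set, which must be finite. Hence $h_z$ cannot vary with $z$.

**Theorem 3.2.** *Let $L$ have finite rank and let $A$ be bias-preserving. There is a single $h$ with $Tf=f\odot h$ for all $f\in\mathcal F$. Consequently, for each $X$ there is $H_X>0$ such that*

$$
\mathbb Ef(A_X)=H_X\,\mathbb Ef(X)\quad\text{for all }f\in\mathcal F,
$$

*that is, $R_{A_X}-H_XR_X$ is constant. If $1\in\mathcal F$, then $h=1/n$ and $H_X=1$.*

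### 3.2 Lower bounds on the variance

A single point can match two expectations up to a common factor. In general it cannot match three, so the output must remain spread out.

**Theorem 3.3.** *Let $L$ have finite rank and not be a weighted Bregman divergence. There are a nondegenerate interval $J\subseteq\mathcal X$ and a constant $c>0$ such that*

$$
\mathcal VA_X\ \ge\ c\,\mathcal VX
$$

*for every $n$, every bias-preserving rule on $n$ members, and every $X$ with values in $J$.*

When $1\in\mathcal F$, the best rule can be identified for each $n$. Let $b$ be the vector formed by a basis of $\mathcal F$, let $e=L(\alpha,\cdot)$, and put $\check e(m)=\min\{\mathbb Ee(Z):\mathbb Eb(Z)=m\}$.

**Proposition 3.4.** *Let $L$ have finite rank with $1\in\mathcal F$. The least variance of a bias-preserving rule on $n$ members is*

$$
\mathcal VX-\mathbb Ee(X)+\mathbb E\,\check e\Big(\frac1n\sum_ib(X_i)\Big),
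$$

*and one rule attains it for all $X$.*

**Example 2.** Let $L=(z-x)^2+\lambda(z-x)^4$ on $[0,1]$, with $\lambda>0$. Then $\mathcal F$ consists of the polynomials of degree at most three, so a bias-preserving rule preserves three moments. With $z=\mathcal EX$,

$$
\mathcal VA_X\ \ge\ \mathbb E(A_X-z)^2=\mathbb E(X-z)^2\ \ge\ \frac{\mathcal VX}{1+\lambda}.
$$

If $X$ takes only two values $a,a'$, no reduction is possible, since

$$
\mathcal VA_X-\mathcal VX=\lambda\,\mathbb E\big[(A_X-a)^2(A_X-a')^2\big]\ge0.
$$

**Example 3.** The symmetrized binary KL divergence $(z-x)(\operatorname{logit}z-\operatorname{logit}x)$ has $\mathcal F=\operatorname{span}\{1,x,\operatorname{logit}x\}$. A bias-preserving rule must therefore preserve both the primal mean and the dual mean of [1]. Theorem 3.3 applies, although each of the two KL divergences separately allows vanishing variance.

## 4 Randomized and deterministic averaging

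### 4.1 Randomized averaging

Theorem 3.3 leaves out the weighted Bregman divergences. Their central prediction is determined by a ratio of expectations, and the corresponding empirical ratio is in general biased. Leave-one-out weights and a small amount of output noise remove this bias exactly.

**Theorem 4.1.** *For each weighted Bregman divergence there is a constant $C$ such that, for every $n$, some bias-preserving rule on $n$ members satisfies*

$$
\mathcal VA_X\le\min\{1,C/n\}\,\mathcal VX\qquad\text{for all }X.
$$

Thus, among losses of finite rank, bias-preserving ensembles can drive the variance of every $X$ to zero **if and only if** the loss is a weighted Bregman divergence.

### 4.2 Deterministic averaging

Call $A$ a *mean* if it is deterministic and symmetric, and $\min_ix_i\le A(x)\le\max_ix_i$. The next result requires neither finite rank nor any reduction in variance.

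**Theorem 4.2.** *Let $L$ be real-analytic and fix $n\ge2$. A mean on $n$ members is bias-preserving if and only if $L$ is a $g$-Bregman divergence and the mean is its dual average.*

For a $g$-Bregman divergence, $\partial_z\partial_xL$ is a function of $z$ times a function of $x$. This fails for the log-cosh, pseudo-Huber and Jensen–Shannon losses, so none of them has a bias-preserving mean for any $n\ge2$. Neither do the losses of Example 1, despite Theorem 4.1.

**Remark.** Some smoothness is necessary, since the median of three preserves the central prediction of $|z-x|$. Symmetry is also necessary, since $A(x)=x_1$ preserves the bias for every loss.

## 5 Conclusion

For regular analytic losses on an interval, the result of [1] cannot be extended by choosing a different mean. Randomized rules extend it to weighted Bregman divergences, and to no other loss of finite rank. Exchanging the arguments of $L$ gives the corresponding statements for averaging labels. The lower bounds also pass to coordinatewise sums of losses, by varying one coordinate at a time.

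These results concern exact preservation of the bias, and do not exclude rules whose bias changes only slightly. We have not classified randomized rules for losses of infinite rank, or rules for nonseparable losses in higher dimensions.

## A Proofs

We use three standard facts.

- **(F1)** A polynomial that is bounded on an algebraic subset of $\mathbb C^m$ takes finitely many values there. Indeed, its image is finite or cofinite by Chevalley's theorem [14].
- **(F2)** A holomorphic germ that is a root of a nonzero polynomial with coefficients holomorphic on a disc continues, off a discrete set, to a finitely valued function on that disc. The roots of a nonzero polynomial whose coefficients are convergent Puiseux series are convergent Puiseux series [15, §8].
- **(F3)** Connected Riemann surfaces are second countable [15, §23].

### A.1 Bregman divergences and rank

**Proof of Proposition 2.5.** A weighted Bregman divergence has $\psi_z(x)=g'(z)w(x)(\theta(z)-\theta(x))$, so $\mathcal F=\operatorname{span}\{w,w\theta\}$.

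Conversely, suppose the rank is two. Choose a positive $w\in\mathcal F$, with $w=1$ if possible, and complete it to a basis $w,w\theta$. Since $\psi_z(z)=0$,

$$
\psi_z(x)=k(z)w(x)(\theta(z)-\theta(x))
$$

for a smooth $k$. Regularity gives $k\theta'>0$. After changing the sign of $\theta$ if needed, both $k$ and $\theta'$ are positive. Define $g'=k$ and $F'\circ g=\theta$, and integrate in $z$ starting from $x$. ∎

### A.2 Bias-preserving rules

**Proof of Lemma 3.1.** Put $f=\psi_z$. For a finite set $S$ containing $\alpha$ and $\beta$, define forms in $p\in\mathbb R^S$ by

$$
\ell(p)=\sum_{x\in S}p_xf(x),\qquad q(p)=\sum_{x\in S^n}p_{x_1}\cdots p_{x_n}\,Tf(x).\tag{1}
$$

As $f(\alpha)>0>f(\beta)$, the hyperplane $\ell=0$ meets the open positive orthant. On this intersection $q$ vanishes, by bias preservation and homogeneity. Hence $\ell$ divides $q$. The symmetric coefficient array $h$ of $q/(n\ell)$ satisfies $Tf=f\odot h$ on $S^n$. The quotient is unique, so the arrays for different $S$ are compatible. ∎

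We will often recover $h$ from $f$. Suppose $Tf=f\odot h$ and $f(y)\ne0$, and let $h^{[k]}(x_1,\dots,x_k)=h(x_1,\dots,x_k,y,\dots,y)$. For $0\le k<n$ and a $k$-tuple $x$,

$$
(n-k)f(y)\,h^{[k]}(x)=Tf(x,y,\dots,y)-\sum_{i\le k}f(x_i)\,h^{[k-1]}(x_{-i}).\tag{2}
$$

This recursion determines $h$. If $|f|$ and $|Tf|$ are at most $K|f(y)|$, it bounds $|h|$ in terms of $n$ and $K$ alone. Both statements also hold for complex $f$.

**Proof of Theorem 3.2.** Take a finite $S\subset\mathcal X$ such that restriction to $S$ is injective on $\mathcal F$. Then $\sup_{\mathcal X}|f|\le K\max_S|f|$ on the complexification $\mathcal F_{\mathbb C}$, for some $K$.

Let $Z$ be the set of complex symmetric arrays $h$ on $S^{n-1}$ for which the linear map

$$
\mathcal F_{\mathbb C}\ni f\longmapsto(Tf-f\odot h)|_{S^n}
$$

is not injective. This set is algebraic, being defined by vanishing minors. It is bounded, by (2) with $y$ maximizing $|f|$ on $S$. By (F1) it is finite.

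The restriction of $h_z$ lies in $Z$. By (2) with $y=\alpha$, it is continuous in $z\in(\alpha,\beta)$, so it is constant. Since $S$ can be enlarged arbitrarily, $h_z=h$ does not depend on $z$. Linearity, and continuity at the endpoints, give $Tf=f\odot h$ on $\mathcal F$.

Taking expectations gives the second claim, with $H_X=n\,\mathbb Eh(X_1,\dots,X_{n-1})$. Applying it to a positive $w\in\mathcal F$ gives

$$
H_X\ge\min w/\max w>0.\tag{3}
$$

If $1\in\mathcal F$, then (2) for $f=1$ gives $h=1/n$. ∎

**Proof of Theorem 3.3.** At each $x$, the map $f\mapsto(f(x),f'(x))$ sends $\mathcal F$ onto $\mathbb R^2$. This is because $\mathcal F$ contains a positive function and $\psi_x$ has a simple zero at $x$.

Suppose $f\mapsto(f(x),f'(x),f''(x))$ were onto $\mathbb R^3$ for no $x$. Then all $f\in\mathcal F$ would solve one equation $f''=a_0f+a_1f'$ with continuous coefficients. The rank would be two, contrary to Proposition 2.5.

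So this map is onto near some point. On a small compact interval $J$ we can choose $f_z\in\mathcal F$, continuously in $z\in J$, with $f_z(z)=f_z'(z)=0$ and $f_z''(z)=2$. After shrinking $J$, there is $C$ such that for all $z\in J$,

$$
f_z(x)\le C(x-z)^2\ \text{ on }\mathcal X,\qquad f_z(x)\ge\tfrac12(x-z)^2\ \text{ on }J.
$$

If $X$ takes values in $J$, then $z=\mathcal EX=\mathcal EA_X$ lies in $J$, and

$$
C\,\mathbb E(A_X-z)^2\ge\mathbb Ef_z(A_X)=H_X\mathbb Ef_z(X)\ge\tfrac12H_X\,\mathbb E(X-z)^2.
$$

The result follows from (3) and the comparison of $L$ with $(z-x)^2$. ∎

**Proof of Proposition 3.4.** By Theorem 3.2, a bias-preserving rule satisfies $Tb(x)=\frac1n\sum_ib(x_i)$. Conversely, this identity preserves $R_X'$, and hence the bias. Since $L(z,\cdot)-e\in\mathcal F$ for all $z$, every such rule has

$$
\mathcal VA_X-\mathcal VX=\mathbb Ee(A_X)-\mathbb Ee(X).
$$

It remains to minimize $Te(x)$ separately for each input $x$. The minimum is $\check e\big(\frac1n\sum_ib(x_i)\big)$, and it is attained by compactness. ∎

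### A.3 Randomized averaging

**Proof of Theorem 4.1.** Change variables so that $\theta(x)=x$, and extend $w$ smoothly and positively to a slightly larger interval. For $m=(m_1,m_2)$, put

$$
b(x)=w(x)(1,x),\qquad \pi(m)=m_2/m_1,\qquad N(m)=m_1/w(\pi(m)).
$$

Then $\mathcal EX=\pi(\mathbb Eb(X))$ and $m=N(m)\,b(\pi(m))$. The function $N$ is smooth and homogeneous of degree one. Given $x\in\mathcal X^n$, let

$$
\bar b=\frac1n\sum_ib(x_i),\quad \hat x=\pi(\bar b),\quad \hat b=b(\hat x),\quad \sigma^2=\binom n2^{-1}\sum_{i<j}(x_i-x_j)^2.
$$

Let $B=\operatorname{conv}b(\mathcal X)$. If $B$ has empty interior, then $b(\mathcal X)$ is a segment and $\hat b=\bar b$. The output $\hat x$ is then bias-preserving, and the variance estimate below applies with $t=0$.

Otherwise, fix $m^\circ\in\operatorname{int}B$ and $\xi_0>0$ such that $m^\circ+\xi b(x)\in B$ for all $x\in\mathcal X$ and $|\xi|\le\xi_0$. Let $K$ be a large constant and assume $n\ge K^2$. Implied constants below do not depend on $K$, $n$ or the sample.

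*The target moment.* Let $s(m)=\langle\nabla N(m),m^\circ\rangle-1$, and let $\bar b_{-i}$ and $\sigma^2_{-i}$ be computed without $x_i$. Define

$$
M=\frac1n\sum_ib(x_i)\,\frac{1+K\sigma_{-i}^2\,s(\bar b_{-i})/n}{N(\bar b_{-i})},\qquad t=\frac{K\sigma^2}n\le\frac{\sigma^2}K.
$$

The scalar multiplying $b(x_i)$ does not depend on $x_i$. Hence a rule with $Tb=M$ has $\mathbb Eb(A_X)$ parallel to $\mathbb Eb(X)$, and so is bias-preserving.

The differences $\bar b_{-i}-\bar b=(\bar b-b(x_i))/(n-1)$ sum to zero. Taylor's formula therefore gives

$$
\frac1n\sum_i\frac{b(x_i)}{N(\bar b_{-i})}=\hat b+O(\sigma^2/n).
$$

Also $\sigma^2_{-i}-\sigma^2=2(\sigma^2-d_i)/(n-2)$, where the numbers $d_i=\frac1{n-1}\sum_j(x_i-x_j)^2$ are nonnegative with mean $\sigma^2$. So $\frac1n\sum_i|\sigma_{-i}^2-\sigma^2|=O(\sigma^2/n)$. Together these estimates give

$$
M=(1+t\,s(\bar b))\,\hat b+O(t/K).
$$

*The rule.* If $\sigma=0$, then $M=b(x_1)$ and we output $x_1$. Otherwise, set $M_\xi=M-t(m^\circ+\xi\hat b)$ for $|\xi|\le\xi_0$. Homogeneity gives $\nabla N(\hat b)=\nabla N(\bar b)$ and $\langle\nabla N(\hat b),\hat b\rangle=1$. Since $t^2=O(t/K)$,

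$$
N(M_\xi)=1-t-t\xi+O(t/K).
$$

For large $K$, the intermediate value theorem gives $\xi$ with $N(M_\xi)=1-t$. With $x'=\pi(M_\xi)=\hat x+O(t)$, this says

$$
M=(1-t)\,b(x')+t\,(m^\circ+\xi\hat b).
$$

We check that $x'\in\mathcal X$. The distance $\hat x-\alpha$ is at least a constant times $\frac1n\sum_i(x_i-\alpha)$, hence at least a constant times $\sigma^2$. The same holds for $\beta-\hat x$. As $t\le\sigma^2/K$, it suffices to take $K$ large.

Output $x'$ with probability $1-t$. With probability $t$, draw from a law on $\mathcal X$ under which $b$ has mean $m^\circ+\xi\hat b\in B$. This rule has $Tb=M$.

*The variance.* Let $z=\mathcal EX$ and $v=\mathbb E(X-z)^2$. In

$$
\hat x-z=\frac{\frac1n\sum_iw(X_i)(X_i-z)}{\frac1n\sum_iw(X_i)},
$$

the numerator averages centered i.i.d. terms and the denominator is bounded below. So $\mathbb E(\hat x-z)^2=O(v/n)$. Since $\mathbb Et\le2Kv/n$, we obtain $\mathbb E(A_X-z)^2=O(Kv/n)$.

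Thus $\mathcal VA_X\le(C/n)\mathcal VX$ for some $C\ge K^2$. For $n\le C$, return a uniformly random member instead. ∎

### A.4 Deterministic averaging

**Proof of Theorem 4.2.** The dual average preserves $\mathbb E\theta(X)$, and hence the bias [1]. Conversely, let $A$ be a bias-preserving mean. Steps 1–3 show that $L$ has rank two, and Steps 4–6 remove the weight.

**Step 1: $A$ is analytic near the diagonal.** Fix an interior point of $\mathcal X$ and translate it to $0$. For a multi-index $\kappa\in\mathbb N^n$ with $|\kappa|=n$, let $A_\kappa(x)$ be the value of $A$ on the sample with $\kappa_i$ copies of $x_i$.

For a probability vector $p$, let $c(p,x)$ be the central prediction of the law with mass $p_i$ at $x_i$. It is analytic near $x=0$ by the implicit function theorem. Bias preservation gives

$$
\sum_\kappa\binom n\kappa p^\kappa\,\psi_{c(p,x)}(A_\kappa(x))=0.
$$

The monomials $p^\kappa$ are linearly independent on the simplex. Choose as many vectors $p$ as there are indices $\kappa$, so that the matrix $\big(\binom n\kappa p^\kappa\big)$ is invertible. At the origin, the Jacobian of these equations in the unknowns $A_\kappa$ is that matrix times $\psi_0'(0)\neq0$. Since $A$ is a mean, $A_\kappa(x)\to0$ as $x\to0$. So the $A_\kappa$ agree near $0$ with the analytic solution of the system. In particular, $A$ extends holomorphically near $0$.

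Symmetry and $A(x,\dots,x)=x$ give $\partial_iA=1/n$ on the diagonal. With $\bar x$ the arithmetic mean,

$$
A(x)=\bar x+O\Big(\sum_i|x_i-\bar x|^2\Big),\qquad |\bar x|^2=\frac1n\sum_i|x_i|^2-\frac1n\sum_i|x_i-\bar x|^2.
$$

Let $D_r$ be the open disc of radius $r$ about $0$. It follows that for some $r_0>0$, the map $A$ sends $\overline D_r^{\,n}$ into $\overline D_r$ for all $r\le r_0$, and $|\partial_iA|\le2/3$ on $\overline D_{r_0}^{\,n}$.

**Step 2: a uniform bound.** Call $(f,h)$ a *solution* if $f$ and $h$ are holomorphic germs at the origin, $h$ is symmetric, $f(0)=1$ and $f\circ A=f\odot h$. We claim that every solution has $h$ holomorphic on $D_{r_0}^{n-1}$ and bounded there by a constant depending only on $n$.

Suppose $f$ has radius of convergence $r<r_0$. Choose $\delta<r/(12n)$ such that the identity holds on $D_\delta^n$. For finite sets $S$ with $0\in S\subset D_\delta$, define $\ell$ and $q$ on $\mathbb C^S$ by (1).

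Let $j$ be the largest integer such that $\ell^j$ divides $q$ for every such $S$, so that $1\le j\le n$. Write $q=\ell^jH$; the forms $H$ are compatible as $S$ grows. By maximality, there are $S$ and $\mu\in\mathbb C^S$ with $\ell(\mu)=0\neq H(\mu)$. For $x\in D_\delta$, let $\mathbf 1_x$ be the unit mass at $x$. Then

$$
q(\mu+s\mathbf 1_0+t\mathbf 1_x)=(s+tf(x))^j\,H(\mu+s\mathbf 1_0+t\mathbf 1_x).
$$

Comparing coefficients of $s^{j-1}t$ gives

$$
jH(\mu)f(x)=\sum_{y\in S^{n-1}}c_y\,f(A(x,y)),
$$

with $c_y$ independent of $x$. As $|A(x,y)|\le\frac23|x|+n\delta$, the right side is holomorphic for $|x|<\min\{r_0,5r/4\}$. This contradicts the definition of $r$.

So $f$ is holomorphic on $D_{r_0}$. Recursion (2) with $y=0$ extends $h$ to $D_{r_0}^{n-1}$, and the identity persists. For each $r<r_0$, apply (2) with $y$ maximizing $|f|$ on $\overline D_r$. There $|f\circ A|\le|f(y)|$, which proves the claim.

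**Step 3: $L$ has rank two.** The operator $\prod_i\big(\partial_i-f'(x_i)/f(x_i)\big)$ annihilates $f\odot h$. Apply it to $f\circ A$ and restrict to the diagonal. Since $\partial_iA=1/n$ there, every solution obeys an equation

$$
f^{(n)}=\Phi(x,1/f,f,f',\dots,f^{(n-1)}).
$$

Here $\Phi$ depends only on $A$, is holomorphic in $x$, and is polynomial in its other arguments.

For $\xi\in\mathbb C^{n-1}$, let $f_\xi$ solve this equation with initial data $(1,\xi)$, and define $h_\xi$ by (2) with $y=0$. All Taylor coefficients of $f_\xi$ and $h_\xi$ are polynomials in $\xi$. So the set $Z$ of $\xi$ for which $(f_\xi,h_\xi)$ is a solution is algebraic. By Step 2 and Cauchy's estimates, each Taylor coefficient of $h_\xi$ is bounded on $Z$. By (F1), it takes finitely many values there.

For $z\in(0,\beta)$, Lemma 3.1 and (2) show that $(\psi_z/\psi_z(0),h_z)$ is a solution. Its initial data are continuous in $z$. Hence the germ $h_z=h$ does not depend on $z\in(0,\beta)$, and $h(0)=1/n$.

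Consider the vector space of germs $f$ with $f\circ A=f\odot h$. If a nonzero member vanishes at $0$ to order $k\ge1$, then $f(A(x,0,\dots,0))=f(x)/n$. Leading coefficients give $n^{-k}=n^{-1}$, so $k=1$. The space therefore has dimension at most two.

Thus all $3\times3$ determinants $\det(\psi_{z_i}(x_j))$ vanish on an open set, and by analyticity everywhere. So $L$ has rank two.

**Step 4: reduction to a plane curve.** Let $b=(w,w\theta)$ be the basis from Proposition 2.5. By Theorem 3.2, $b\circ A=b\odot h$ on $\mathcal X^n$. By Step 1 and (2), $A$ and $h$ are analytic near every interior point of the diagonal.

It suffices to prove that $b(\mathcal X)$ lies on a line. That line misses the origin, so $1\in\mathcal F$. Proposition 2.5 and Theorem 3.2 then show that $L$ is a $g$-Bregman divergence and that $A$ is its dual average.

If $n=2$, setting $x_1=x_2$ gives $h=1/2$. The compact arc $b(\mathcal X)$ then contains the midpoints of its chords, so it is a segment. Assume from now on that $n\ge3$ and that the arc does not lie on a line.

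A *branch* is an irreducible germ of a holomorphic curve in $\mathbb{CP}^2$. The branches reachable from the arc by analytic continuation form a connected Riemann surface $\mathcal C$. Write $b(a)$ for the center of a branch $a$. Let $\Sigma\subset\mathcal C$ consist of:

- **(a)** branches at infinity, singular branches, and inflection points;
- **(b)** branches centered at $n\,b(a)$ for some finite singular branch $a$;
- **(c)** finite branches $a$ such that some $a'\in\mathcal C$ centered at $n\,b(a)$ differs from the dilated branch $n\cdot a$.

Set (a) is discrete because the curve is not a line. Set (b) is a countable union of discrete fibers. In (c), distinct branches meet locally only at their center, so $(a,a')$ is an isolated solution of $b(a')=n\,b(a)$ in $\mathcal C^2$. By (F3), $\Sigma$ is countable.

The *direction* of a finite branch is that of its tangent line, and the direction of a branch at infinity is its center. The vectors $b(z)$, $z\in\mathcal X$, are pairwise nonparallel. So all but countably many interior $z$ are *generic*: $z$ is not an inflection point, and $b(z)$ is not the direction of any branch in $\Sigma$.

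For generic $z$, choose linear coordinates on $\mathbb C^2$ with $b(z)=(0,1)$ and $b'(z)=(1,0)$. Near $b(z)$, the curve is a graph $(u,\varphi(u))$ with

$$
\varphi(0)=1,\qquad\varphi'(0)=0,\qquad\varphi''(0)\ne0,
$$

and **no branch in $\Sigma$ has vertical direction**.

The function $\varphi$ cannot be entire for two different $z$. If it were, the two graphs would both contain the arc, and so would coincide. The horizontal coordinate of the second graph has the form $c_1u+c_2\varphi(u)$ with $c_2\neq0$. It would be an injective entire function of $u$, hence affine, and the curve would be a line.

We fix a generic $z$ for which $\varphi$ has finite radius of convergence $\rho$.

**Step 5: continuation past the first singularity.** Use $u$ as the local coordinate on $\mathcal X$. Write the arguments of $A$ as $u$ and $y=(y_1,\dots,y_{n-1})$. Set

$$
U=A(u,y),\qquad G=h(u,\cdot),\qquad W=\varphi(u),\qquad v=u/n.
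$$

The two components of $b\circ A=b\odot h$ are

$$
U=u\,h(y)+\sum_jy_j\,G(y_{-j}),\tag{4}
$$

$$
\varphi(U)=W\,h(y)+\sum_j\varphi(y_j)\,G(y_{-j}).\tag{5}
$$

We read these as identities of power series in $y$, with homogeneous parts $U_k$ and $G_k$. The constant terms are $U_0=v$ and

$$
Y:=G_0=\frac{\varphi(v)-W/n}{n-1}.
$$

Since $Y=h(u,0,\dots,0)$, this formula shows that $h$ has no linear terms, and that the coefficient of $y_1^2$ in $h(y)$ is $-\varphi''(0)/(2n^2)\neq0$. In particular, $U_1=Y\sum_jy_j$.

The map $G_k\mapsto\sum_jG_k(y_{-j})$ is injective on symmetric polynomials, by the recursion (2) with $f=1$. So (4) and (5) determine all coefficients of $U$ and $G$ recursively, as polynomials in $v$, $Y$ and the $\varphi^{(i)}(v)$. By induction, the degree in $Y$ is at most $k$ for $G_k$ when $k\ge1$, and at most $k-1$ for $U_k$ when $k\ge2$.

Take the coefficient of $y_1\cdots y_{n-1}$ in (5). The sum on the right contributes nothing, because $\varphi'(0)=0$. As $n\ge3$, we obtain

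$$
\varphi^{(n-1)}(v)\,Y^{n-1}+(\text{terms of lower degree in }Y)=0.\tag{6}
$$

Since $\varphi$ is not a polynomial, (6) is a nonzero polynomial equation for $W$, with coefficients holomorphic on $|u|<n\rho$. By (F2), $W=\varphi(u)$ continues to a finitely valued function on that disc. The values $\varphi^{(i)}(v)$ remain those of the original series, and (4) and (5) persist coefficientwise for every determination of $W$.

Let $s$ be a singular point of $\varphi$ with $|s|=\rho$, and let $v=s+\varepsilon$ approach $s$ along the radius. Then $\varphi(v)$ is a convergent Puiseux series in $\varepsilon$, defining a branch $a\in\mathcal C$. This branch is finite, since otherwise it would lie at infinity in the vertical direction. So the series has a smallest noninteger exponent $\nu>0$, and $W$ has at least two determinations. There are two possibilities.

- **(I)** The branch $a$ is smooth with vertical tangent. Then $a\notin\Sigma$, so it is not an inflection point and has exactly two sheets over the horizontal axis.
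- **(II)** The branch $a$ is singular. Then its tangent is not vertical, so $\nu>1$.

As $u=n(s+\varepsilon)\to ns$, each determination of $W$ is also a convergent Puiseux series, by (6) and (F2). It defines a branch of $\mathcal C$, which is finite for the same reason. So $Y$ has a finite limit $Y_*$. We claim that some determination satisfies

$$
\text{(i) }\ Y_*\ne0,\qquad\text{or}\qquad\text{(ii) }\ \nu>1\ \text{ and }\ Y=O(\varepsilon).
$$

Suppose $Y_*=0$ for every determination, so that each is centered at $n\,b(a)$. In case (II), these branches lie in $\Sigma$ by (b), so they are not vertical. Both $W$ and $\varphi(v)$ then differ from their limits by $O(\varepsilon)$, which gives (ii).

In case (I), $a$ is not in set (c), so every determination is one of the two sheets of $n\cdot a$. Both sheets occur, and one of them is $n\varphi(u/n)$. This function is single-valued on $|u|<n\rho$. Continuing back to the origin gives $\varphi(0)=n\varphi(0)$, which is false. The claim follows.

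**Step 6: the singularity cannot cancel.** Fix such a determination. Put $\tau=1$ in case (i) and $\tau=1/2$ in case (ii), and substitute $y=\varepsilon^\tau\eta$. For $\lambda>0$, let $\mathcal O_\lambda$ be the ring of power series in $\eta$ whose coefficients of degree $k$ are $O(|\varepsilon|^{\min\{\tau k,\lambda\}})$ as $\varepsilon\to0$.

Split the Puiseux series at $s$ as $\varphi=P+\chi$, where $P$ is a polynomial and $\chi(s+\varepsilon)$ has leading term $\gamma\varepsilon^\nu$ with $\gamma\neq0$. Then

$$
\frac{\chi^{(i)}(v)}{i!}=\gamma\binom\nu i\varepsilon^{\nu-i}(1+o(1)),\tag{7}
$$

and (5) becomes

$$
\sum_jG(y_{-j})=\chi(U)+\Big[P(U)-Wh(y)-\sum_j(\varphi(y_j)-1)\,G(y_{-j})\Big].\tag{8}
$$

We show by induction on the degree that $G\in\mathcal O_\nu$, that $U$ and the bracket lie in $\mathcal O_{\nu+\tau}$, and that all coefficients of $U-v$ are $O(\varepsilon)$. Degree zero is clear. Suppose the bound on $G$ holds below degree $k$.

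By (4), $U$ satisfies the $\mathcal O_{\nu+\tau}$ bounds through degree $k$. These make the coefficients of $U-v$ of size $O(\varepsilon)$, except possibly in degree one in case (ii). There, $U_1=\varepsilon^{1/2}Y\sum_j\eta_j=O(\varepsilon^{3/2})$.

By (7), the coefficients of $\chi(U)$ through degree $k$ are then $O(\varepsilon^\nu)$. Through degree $k$, the bracket involves only $G_0,\dots,G_{k-1}$, and it satisfies the $\mathcal O_{\nu+\tau}$ bounds. Equation (8) now gives the bound on $G_k$, completing the induction.

Bounded Puiseux series have limits. By the bounds above, $(U-v)/\varepsilon$ therefore converges coefficientwise to a symmetric homogeneous polynomial $Q(\eta)$ of degree $1/\tau$. This polynomial is nonzero. In case (i) it is $Y_*\sum_j\eta_j$. In case (ii), the sum in (4) contains no term $y_1^2$, so the coefficient of $\eta_1^2$ in $Q$ is $-s\varphi''(0)/(2n)$.

Let $m>\nu$ be an integer, and divide the part of (8) of degree $m/\tau$ by $\varepsilon^\nu$. The bracket tends to zero, and by (7) the term $\chi(U)$ tends to $\gamma\binom\nu mQ^m$. Each term on the left omits one variable. As $\binom\nu m\neq0$, we conclude that

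$$
\partial_1\cdots\partial_{n-1}Q^m=0\qquad\text{for all integers }m>\nu.
$$

Since $Q$ is symmetric and nonconstant, there is a point where $Q$ and all $\partial_jQ$ are nonzero. At that point, $Q^{-m}\partial_1\cdots\partial_{n-1}Q^m$ is a polynomial in $m$ with leading coefficient $\prod_j(\partial_jQ/Q)\neq0$. It cannot vanish for infinitely many $m$.

This contradiction shows that $b(\mathcal X)$ lies on a line, which proves the theorem by Step 4. ∎
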